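# Cell-wise Consistent Weighted Sampling: Unbiased Weighted Hashing in Linear Time with Reduced Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Bin-wise consistent weighted sampling (BCWS), due to Li, Li and Zhang, hashes a weighted vector in essentially one pass. Its Jaccard estimator is biased, and its guarantee is informative only for well-spread weights. The fastest unbiased methods for general sparse vectors need order $f+M\log M$ time for $M$ hashes of a vector with $f$ nonzeros.

We assign equal-area cells of the weight–time plane, rather than coordinates, to the hashes. For arbitrary nonnegative real weights, every resulting hash is an exact consistent weighted sample, and all $M$ hashes are computed in expected time $O(f+M\log(2/\epsilon))$. The variance is at most $(1+\epsilon)J(1-J)/M$. It is also at most $[(\frac12+\epsilon)J(1-J)+21\sqrt{f/M}]/M$, which is about half the variance of independent samples when $f\ll M$. The constant $\frac12$ cannot be lowered by any coupling that treats coordinates independently.

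## 1 Introduction

The weighted Jaccard similarity of two nonzero vectors $S,T\in\mathbb R_{\ge0}^D$, and its estimator from $M$ hashes indexed by $\mathbb Z_M$, are
$$J=\frac{\sum_i S_i\wedge T_i}{\sum_i S_i\vee T_i},\qquad \hat J=\frac1M\sum_{k}C_k,\qquad C_k=1\{h_k(S)=h_k(T)\}.$$
We write $v=J(1-J)$, and $f$ for the number of nonzeros of $S\vee T$.

### 1.1 Consistent Weighted Sampling (CWS)

CWS [10, 15] extends minwise hashing [1] to real weights. We use its Poisson formulation, as in [2]. Take a unit-rate Poisson process of points $(i,z,t)\in[D]\times(0,\infty)^2$, and call $z$ the *level* and $t$ the *time*. A point is *under* $S$ if $z\le S_i$. The hash of $S$ is the pair $(i,z)$ of the earliest point under $S$. We call this an *exact CWS hash*.

The hashes of $S$ and $T$ agree when the earliest point under $S\vee T$ is also under $S\wedge T$, which has probability $J$. Thus $M$ independent copies give variance $v/M$. Computing them separately costs $O(fM)$.

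### 1.2 BCWS and Other Fast Methods

Li, Li and Zhang [13] split the coordinates into $K$ bins, as in one permutation hashing [14], and densify the empty bins. For binary data, their Theorem 1 gives the variances of the resulting unbiased estimators. For weighted data, their Theorem 4 shows that, with high probability over the split, the conditional mean of $\hat J$ lies in an interval around $J$. The width of this interval grows with $K$ and with the dispersion of the weights, and it does not shrink with $M$.

The bias can be large. Let $S=(1,w,0,\dots,0)$, $T=(1,0,\dots,0)$ and $K=M$. The first two coordinates are separated with probability at least $1-1/K$, and then half of the hashes collide on average. Hence $\mathbb E\hat J\ge(1-1/K)/2$, although $J=1/(1+w)$.

Other methods have different limitations. The R-G algorithm [17] needs prior bounds on the weights and is slow on sparse data. Randomized rounding [9] is fast but slightly biased. BagMinHash [5] and DartMinHash [2] generate points for all hashes together and continue until every hash has received one. For DartMinHash this costs the coupon collector term $M\log M$, plus a term that depends on the scale of the weights. The TreeMinHash software [7] reports $O(f+M\log M)$ time for floating-point weights.

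Variance below $v/M$ is known for binary data, through fast similarity sketching [3] and SuperMinHash [4]. The latter provably gains a factor of about two on small sets. ProbMinHash [6] shows such a gain experimentally for a different measure, the probability Jaccard similarity. We know of no earlier proof of such a gain for $J$ with unrestricted real weights.

### 1.3 Our Contributions

We introduce cell-wise CWS (**CellCWS**). It replaces the interval in Theorem 4 of [13] by the identity $\mathbb E\hat J=J$, and adds variance and tail bounds that hold for all weights. For fixed $\epsilon$ its running time is linear in the size of the input and output, which is optimal.

Table 1: Generating $M$ hashes of a weighted vector $S$.

| Method | Bias | Expected time | $M\cdot Var(\hat J)$ |
|---|---|---|---|
| CWS [10] | 0 | $O(fM)$ | $v$ |
| BCWS [13] | can approach $1/2$ | $O(f)$ plus densification | – |
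| DartMinHash [2] | 0 | $O(M\log M+f\log(\lVert S\rVert_1+1/\lVert S\rVert_1))$ | $v$ |
| CellCWS, fixed $\epsilon$ | 0 | $O(f+M)$ | $\le(1+\epsilon)v$ always; $\le(\frac12+\epsilon)v+o(1)$ if $f=o(M)$ |

As in [2], we assume a fully random hash function, which gives an independent uniform number for each key in constant time. Real arithmetic, exp, log and floor have unit cost.

Several ingredients have earlier sources. Generating points by increasing time on a dyadic subdivision follows [2, 5]. Giving each slot one point and one label appears in [3, 4, 6]. Letting an unfilled hash search for a source is the idea of densification [18], and a bidirectional version for binary data is given in [11]. Our variance decomposition follows Stein's analysis of Latin hypercube sampling [19], and Lemma 5 uses coupling from the past [16]. The main new ingredient is a tree labeling of cells that can be searched backwards at every scale of the weights, while each hash still sees an exact Poisson process.

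## 2 Cell-wise Consistent Weighted Sampling

Fix $M\ge2$ and $\frac1{M-1}\le\epsilon\le1$, and set $B=\lceil1400/\epsilon\rceil$. There are two cases.

- **Tree labels**, if $M\ge B^6$. Set $H=\lceil\log_2\log_BM\rceil$, $A=2^H(2^H-1)$ and $\lambda=2\ln B$. Then $B^{2H}\le M$, because either $H=3$, or $H\ge4$ and $2H\le2^{H-1}<\log_BM$.
- **Flat labels**, if $M<B^6$. Set $H=0$, $A=1$ and $\lambda=2\ln M$.

In both cases $\alpha=A/M\le\frac12$, $A\le1+\ln^2M$, and
$$1\le\lambda\le12\ln B,\qquad \lambda2^H\ge2\ln M,\qquad (H+1)2^HA\le M.\tag{1}$$

### 2.1 Cells

For $j\in\mathbb Z$, *strip* $j$ of coordinate $i$ consists of the points with $2^j\le t<2^{j+1}$. For $p=0,1,\dots$, its *group* $p$ consists of the points with
$$p^2<M2^jz\le(p+1)^2 .$$
Cut group $p$ into $2p+1$ equal time intervals. The pieces are the *cells* $(i,j,m)$, for $p^2\le m<(p+1)^2$. Every cell has area $1/M$. Since $(p+1)^2\le2p^2+2$, a cell that contains a point under $S$ satisfies
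$$m<2+2MS_i2^j.\tag{2}$$

### 2.2 Labels

We partition the cells into *trees* of $A$ cells each, and give every cell a label $\sigma\in\mathbb Z_M$. Different trees are labeled independently. With flat labels, every cell is a tree by itself and has a uniform label.

With tree labels, *epoch* $e\in\mathbb Z$ consists of the strips $eH\le j<(e+1)H$. For each $i$, $e$ and $q\ge0$, take a complete binary tree with depths $0,\dots,2H-1$. Its $\ell$-th node at depth $d$, where $0\le\ell<2^d$, has the address
$$(i,j,m)=\big(i,\ (e-1)H+d,\ q2^d+\ell\big).$$
The $A$ nodes of depth at least $H$ are the cells with these addresses. The other nodes are auxiliary and belong only to this tree. Each cell lies in exactly one tree.

The root gets a uniform label. Each internal node independently gives its two children a uniform ordered pair of distinct digits from $\{1,\dots,B\}$. A node reached from the root through the digits $\gamma_1,\dots,\gamma_d$ has label
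$$\sigma(\text{root})+\sum_{l=1}^d\gamma_lB^{l-1}\pmod M.\tag{3}$$

### 2.3 Points

Each cell $c$ of a tree $\Gamma$ carries the following objects. They are independent of each other, of the other cells, and of the labels.

1. A *primary point*, uniform in $c$.
2. A *rank* $\beta_c$, which has density $e^{-\alpha\beta}$ on $(0,1)$ and equals $\infty$ with the remaining probability. That probability is at most $\alpha$.
3. A unit-rate Poisson process of *extra points* on the union of the cells of $\Gamma$, each with a uniform rank in $(0,1)$.

If $\beta_c<\infty$, the cell sends to hash $\sigma(c)$ its primary point and its extra points of rank above $\beta_c$. Otherwise it sends nothing. Let $\Pi_k$ be the set of points sent to hash $k$. We define $h_k(S)$ as the pair $(i,z)$ of the earliest point of $\Pi_k$ under $S$.

### 2.4 The Algorithm

To *deliver* a point is to check that it is sent and lies under $S$, and if so to update the earliest point stored for its hash. The routine Scan$(j)$ delivers all points with time below $2^j$. Hash $k$ is *open at* $j$ if $\Pi_k$ has no point under $S$ with time below $2^j$.

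**Algorithm 1: CellCWS**

*Input:* the nonzeros of $S$. Let $W=\lVert S\rVert_1$, and choose $j_0\in\mathbb Z$ with $\lambda\le W2^{j_0}<2\lambda$.

1. Run Scan$(j_0)$. With flat labels, go to Step 5.
2. Deliver all extra points with time below $2^{j_0+H}$.
3. At most two epochs meet the strips $j_0,\dots,j_0+H-1$. For each of them, take the nodes $(i,j_0,m)$ of its trees with $S_i>0$ and $m<2+2MS_i2^{j_0}$. Store these nodes in a table of $M$ buckets, according to their labels.
4. For each $k$, and for $r=0,\dots,H-1$ as long as $k$ is open at $j_0+r$:
   - Use the table of the epoch containing strip $j_0+r$. Let $d$ be the depth of its nodes.
   - For each $\gamma\in\{1,\dots,B\}^r$, inspect every node in bucket $k-\sum_{l=1}^r\gamma_lB^{d+l-1}\bmod M$.
   - If a downward path from that node has digits $\gamma$, deliver the primary point of the cell where it ends.
5. For $j=j_0+H,j_0+H+1,\dots$, as long as some hash is open at $j$, run Scan$(j+1)$.

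*Output:* the pair $(i,z)$ of each of the $M$ stored points.

Step 4 avoids the coupon collector cost. Searching $r$ strips ahead costs about $B^r$ for one hash, but a hash needs this search with probability at most $e^{-\lambda2^r}$.

## 3 Theoretical Analysis

The first two lemmas give exactness and the cost of a scan. The *rms* of a random cost is the square root of its second moment.

**Lemma 1.** *The cells of a tree have distinct labels, each uniform on $\mathbb Z_M$. For every $k$, $\Pi_k$ is a unit-rate Poisson process.*

**Lemma 2.** *If $W2^j\ge1$, then Scan$(j)$ takes rms time $O(\lVert S\rVert_0+MW2^j)$. Delivering only the extra points takes rms time $O(\lVert S\rVert_0+(H+1)AW2^j)$.*

Let $I_{\Gamma,k}$ be the cell of $\Gamma$ with label $k$, or $\emptyset$ if there is none. Define
$$G=\sum_\Gamma Var\big(\mathbb E[C_0\mid I_{\Gamma,0}]\big),\qquad u_i=\frac{S_i\vee T_i}{\lVert S\vee T\rVert_1},\qquad \Delta=\sum_i\min\Big\{u_i,\sqrt{\frac{u_i}{M}}\Big\}.$$
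We have $M^{-1/2}\le\Delta\le\sqrt{f/M}$. The next two lemmas show that the labeling removes the part $G$ of the variance, and that this part is about one half when $\Delta$ is small.

**Lemma 3.** *$M\,Var(\hat J)\le v-G+\kappa v$, where $\kappa=1296/B$ for tree labels and $\kappa=1/(M-1)$ for flat labels.*

**Lemma 4.** *$v-G\le v/2+20\Delta+4v\sqrt\alpha$.*

Our main result follows.

**Theorem 1.** *Let $M\ge2$ and $\frac1{M-1}\le\epsilon\le1$. For all nonzero $S,T\in\mathbb R^D_{\ge0}$, CellCWS has the following properties.*

*(a) Every $h_k$ is an exact CWS hash. In particular, $\mathbb E\hat J=J$.*

*(b) Algorithm 1 computes all $M$ hashes of $S$ in expected time $O(\lVert S\rVert_0+M\log(2/\epsilon))$, with an absolute implied constant.*

*(c) The variance satisfies*
$$Var(\hat J)\le\frac1M\min\Big\{(1+\epsilon)J(1-J),\ \Big(\frac12+\epsilon\Big)J(1-J)+21\Delta\Big\}.$$

*(d) For $0<\eta\le1$,*
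$$P\{|\hat J-J|\ge\eta\}\le2\exp\Big(-\frac{M\eta^2}{12A\ln(2/\eta)}\Big),\qquad\text{where }A\le1+\ln^2M .$$

The quantity $\Delta$ tends to zero whenever almost all of the weight lies on coordinates with $u_i\gg1/M$, however large $f$ is. So concentrated weights, which can make BCWS badly biased, are favorable for CellCWS.

The constant $\frac12$ is sharp in the following sense.

**Theorem 2.** *Consider any $M$ exact CWS hashes whose Poisson processes are coupled arbitrarily within each coordinate and are independent across coordinates. Let $M\to\infty$, and let $S$ be such that $\rho=\sum_i(S_i/\lVert S\rVert_1)^2$ satisfies $\rho\sqrt M\ln M\to0$. Then some $T$, obtained by setting entries of $S$ to zero, has*
$$M\,Var(\hat J)\ge\tfrac18-o(1)\ge\big(\tfrac12-o(1)\big)J(1-J).$$

For example, if $S$ has about $M^{3/4}$ nonzeros of comparable size, then Theorem 2 applies and $\Delta\to0$.

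## 4 Conclusion

Exact unbiasedness, linear expected time and nearly halved variance on sparse data can be achieved together for arbitrary real weights. The hashes are dependent, and when $\Delta$ is not small our bound allows a variance $1+\epsilon$ times that of CWS.

We have not optimized the constants. Tree labels are used only for very large $M$, so the removal of the factor $\log M$ is an asymptotic statement. For moderate $M$, the natural choice is $\epsilon=1/(M-1)$. It gives flat labels, time $O(f+M\log M)$, variance at most $v/(M-1)$, and the same factor-two gain as $\Delta\to0$.

## A Proofs of Theorems

### A.1 Proof of Lemma 1

*Proof.* With digits in $\{1,\dots,B\}$, the sum in (3) determines the digit string, including its length. Indeed, a zero sum means the empty string. Otherwise the residue modulo $B$ gives $\gamma_1$, and we subtract $\gamma_1$, divide by $B$ and continue. All these sums are below $B^{2H}\le M$, so the labels within a tree are distinct. Each is uniform because the root label is uniform. For flat labels both claims are immediate.

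Fix $k$ and $\Gamma$, and let $R$ be the union of the cells of $\Gamma$. Its area is $\alpha$. The events $\{I_{\Gamma,k}=c\}$ are disjoint, and each has probability $1/M$, which is the area of $c$. Hence the primary point that $\Gamma$ sends to $k$, together with its rank $\beta$, has density $e^{-\alpha\beta}$ on $R\times(0,1)$. Given this point, the other points sent form a unit-rate Poisson process on $R\times(\beta,1)$. With the remaining probability $e^{-\alpha}$, nothing is sent.

This is the law of a unit-rate Poisson process on $R\times(0,1)$, decomposed at its point of lowest rank. Forgetting the ranks and taking the union over the independent trees proves the lemma. □

### A.2 Proof of Lemma 2

A scan covers infinitely many early strips. The following lemma lets us skip almost all of them.

**Lemma 5.** *An i.i.d. $\mathrm{Exp}(1)$ sequence $(E_j)_{j\in\mathbb Z}$ can be defined from the random hash function so that each $E_j$ is computed in rms time $O(1)$. Moreover, for any $j_1\in\mathbb Z$ and $y>0$, all $j\le j_1$ with $E_j\le y2^j$ can be listed, with their values $E_j$, in rms time $O(1+y2^{j_1})$.*

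*Proof.* For an i.i.d. sequence, let $Y_j=\inf_{n\ge0}2^nE_{j-n}$, which is exponential with rate 2, and let $R_j=Y_j\wedge1$. Then $R_j=\min\{E_j,2R_{j-1},1\}$. So, given $R_j$, the pair $(E_j,R_{j-1})$ is independent of $(E_l,R_l)_{l>j}$.

Now $Y_j$ is the minimum of the independent $\mathrm{Exp}(1)$ variables $E_j$ and $2Y_{j-1}$. Therefore $(E_j,R_{j-1})$ can be sampled given $R_j$ as follows, using a fair coin and independent $X,X'\sim\mathrm{Exp}(1)$.

- Put $Y=R_j$ if $R_j<1$, and $Y=1+X'/2$ otherwise.
- On heads, put $E_j=Y$ and $R_{j-1}=\frac{Y+X}2\wedge1$.
- On tails, put $E_j=Y+X$ and $R_{j-1}=\frac Y2\wedge1$.

If the coin is heads and $X\ge2$, then $R_{j-1}=1$ regardless of $R_j$. Call this a *reset*. It has probability $e^{-2}/2$.

Attach an independent triple (coin, $X$, $X'$) to every $j$. Define $R_j$ and $E_j$ by running the rule downwards from the nearest reset above $j$. This gives a stationary chain with the required transition rule. The resets make the stationary law unique, so the $E_j$ are i.i.d. $\mathrm{Exp}(1)$. The distance to the nearest reset is geometric, which gives the first time bound.

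For the listing, compute $R_{j_1}$ and move downwards, testing each $E_j$. Stop at the first $j$ with $R_j>y2^j$. Nothing is missed, since then $E_{j-n}\ge2^{-n}R_j>y2^{j-n}$ for all $n\ge0$. The probability of continuing past $j$ is at most $P\{R_j\le y2^j\}\le2y2^j$. This gives the second time bound. □

*Proof of Lemma 2.* **Labels.** The digits on the leftmost path of a tree are i.i.d. uniform, so we read them from one uniform integer $N\in[0,B^{2H-1})$. The leftmost node at depth $d$ then has label
$$\sigma(\text{root})+(N\bmod B^d)+\frac{B^d-1}{B-1}\pmod M,$$
which takes constant time to compute. All other digits are drawn when needed, conditionally on the sibling's digit.

To label the first $n$ nodes at a given depth of a tree, start from their lowest common ancestor, which lies on the leftmost path, and traverse downwards. This takes $O(n)$ time. Hence, for given $i$, $j$ and epoch, the nodes $(i,j,m)$ with $m<n$ are labeled in $O(n)$ time. The same is clear for flat labels.

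**Primary points.** For each coordinate, take an independent sequence from Lemma 5. Give the primary point of cell $(i,l,0)$ the level $(1-e^{-E_l})/(M2^l)$, which is uniform as required. All other positions, and the ranks, are drawn directly. Put $y=2MS_i$.

In each strip $l<j$ with $y2^l>1$, examine all $O(y2^l)$ cells allowed by (2). These costs sum to $O(y2^j)$.

In a strip with $y2^l\le1$, only cell $0$ can have its primary point under $S$. This requires $1-e^{-E_l}\le y2^l/2$, and hence $E_l\le y2^l$. Lemma 5 lists these strips.

Coordinate $i$ therefore takes rms time $O(1+MS_i2^j)$. We sum over the nonzeros of $S$ by Minkowski's inequality.

**Extra points.** Together, the extra points form a Poisson process of rate $A$. Each point has a uniform rank and a uniform owner among the $A$ cells of the tree in which it falls.

In strip $l$ of coordinate $i$, generate these points by increasing level. The first level is $E'_l/(A2^l)$, where $E'$ is a second independent sequence from Lemma 5. The later gaps are independent exponentials of rate $A2^l$. Lemma 5 with $y=AS_i$ lists the strips that have an extra point under $S$.

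Finding the owner of such a point, and the owner's rank and label, takes $O(H+1)$ time. The total number of these points is Poisson with mean $AW2^j\ge1$, so its rms is $O(AW2^j)$. This proves the second claim. The first follows because $(H+1)A\le M$. □

### A.3 Proof of Lemma 3

*Proof.* **Decomposition.** Write $I_k=(I_{\Gamma,k})_\Gamma$. Its entries are independent. Each has the law $\mu$ that gives mass $1/M$ to every cell of the tree and mass $1-\alpha$ to $\emptyset$.

Given all labels, different hashes use disjoint sets of cells, so they are conditionally independent. Also $\mathbb E[C_k\mid\text{labels}]-J=g(I_k)$ for a single function $g$, with $\mathbb Eg=0$ and $\lVert g\rVert^2\le v$. Adding a constant to all labels preserves their law, so
$$M\,Var(\hat J)=v+\sum_{\delta\ne0}\mathbb E[g(I_0)g(I_\delta)].$$

On the mean-zero functions in $L^2(\mu)$, define $P_\delta\chi=\mathbb E[\chi(I_{\Gamma,\delta})\mid I_{\Gamma,0}=\cdot\,]$. This is a contraction, and its adjoint is $P_{-\delta}$.

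Let $g=\sum_Fg_F$ be the Hoeffding decomposition, where $F$ ranges over finite nonempty sets of trees. The term $g_F$ depends only on the entries in $F$ and has mean zero in each of them. Moreover $\sum_F\lVert g_F\rVert^2\le v$ and $\sum_{|F|=1}\lVert g_F\rVert^2=G$. Since the trees are independent,
$$M\,Var(\hat J)=v+\sum_F\sum_{\delta\neq0}\langle g_F,P_\delta^{\otimes F}g_F\rangle.\tag{4}$$

As $\delta$ runs over $\mathbb Z_M$, the variable $I_{\Gamma,\delta}$ equals each cell once and equals $\emptyset$ exactly $M-A$ times. So $\sum_\delta\chi(I_{\Gamma,\delta})=0$ for every mean-zero $\chi$, which means $\sum_{\delta\ne0}P_\delta=-\mathrm{Id}$. The terms of (4) with $|F|=1$ therefore sum to $-G$.

We show below that
$$\sum_{\delta\ne0}\lVert P_\delta\chi\rVert^2\le\kappa\lVert\chi\rVert^2\quad\text{for all mean-zero }\chi.\tag{5}$$
For $|F|\ge2$, let $P^{(1)}$ and $P^{(2)}$ act on two chosen entries of $F$. The remaining factors are contractions, so Cauchy–Schwarz and (5) give
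$$\sum_{\delta\ne0}|\langle g_F,P_\delta^{\otimes F}g_F\rangle|\le\sum_{\delta\ne0}\lVert P^{(1)}_{-\delta}g_F\rVert\,\lVert P^{(2)}_\delta g_F\rVert\le\kappa\lVert g_F\rVert^2 .$$
Substituting in (4) proves the lemma, once (5) is established.

**Flat labels.** Here the operators $P_\delta$ with $\delta\ne0$ all coincide. Each equals $-\mathrm{Id}/(M-1)$, and (5) follows.

**Tree labels.** For distinct cells $c,c'$ of a tree, let $p_{cc'}(\delta)=P\{\sigma(c')-\sigma(c)=\delta\}$. Because the root label is uniform, this equals $P\{I_{\Gamma,\delta}=c'\mid I_{\Gamma,0}=c\}$.

Let $r\ge1$ be the larger of the distances from $c$ and $c'$ to their lowest common ancestor. Condition on the digits from the root to the shallower cell, choosing either cell in case of a tie. The last $r$ digits of the other cell are then uniform on at least $(B-1)B^{r-1}$ strings, and these strings give distinct labels. Thus
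$$\lVert p_{cc'}\rVert_2^2\le\max_\delta p_{cc'}(\delta)\le2B^{-r}.$$
For fixed $c$ and $r$, there are at most $2r+1$ choices of the two distances, and hence at most $(2r+1)2^r\le6^r$ cells $c'$. Consequently
$$s:=\max_c\sum_{c'\ne c}\lVert p_{cc'}\rVert_2\le\sqrt2\sum_{r\ge1}\Big(\frac6{\sqrt B}\Big)^r\le\frac{17}{\sqrt B}.$$
The symmetric matrix with entries $\lVert p_{cc'}\rVert_2$ and zero diagonal has operator norm at most $s$.

Let $\chi$ have mean zero and norm one, and put $\psi=\chi-\chi(\emptyset)$. Since $\psi(\emptyset)=0$, we have $(\mathbb E\psi)^2\le\alpha\lVert\psi\rVert^2$. Together with $\lVert\psi\rVert^2=1+(\mathbb E\psi)^2$, this gives $\lVert\psi\rVert^2\le2$. For $\delta\ne0$,
$$P_\delta\chi(c)=\sum_{c'\ne c}p_{cc'}(\delta)\psi(c')-\mathbb E\psi .$$

Every mean-zero $\xi$ satisfies $(1-\alpha)\xi(\emptyset)=-\frac1M\sum_c\xi(c)$. By Cauchy–Schwarz and $\alpha\le\frac12$, it follows that $\lVert\xi\rVert^2\le\frac2M\sum_c\xi(c)^2$. Apply this to $\xi=P_\delta\chi$ and use Minkowski's inequality:
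$$\begin{aligned}\Big(\sum_{\delta\ne0}\lVert P_\delta\chi\rVert^2\Big)^{1/2}&\le\Big(\frac2M\sum_c\Big(\sum_{c'\ne c}\lVert p_{cc'}\rVert_2|\psi(c')|\Big)^2\Big)^{1/2}+\sqrt{2A}\,|\mathbb E\psi|\\&\le\sqrt2\Big(s+\frac A{\sqrt M}\Big)\lVert\psi\rVert\le\frac{36}{\sqrt B}.\end{aligned}$$
The last step uses $A/\sqrt M\le(4/B)^H\le1/\sqrt B$. This proves (5). □

### A.4 Proof of Lemma 4

*Proof.* The quantity $v-G$ is the squared $L^2$ distance from $C_0-J$ to the closed span of the functions of a single $I_{\Gamma,0}$. We exhibit an element of this span that is close to $C_0-J$.

**The effect of one point.** Let $L=\lVert S\vee T\rVert_1$ and
$$\varphi(i,z,t)=b_i(z)e^{-Lt},\qquad b_i(z)=1\{z\le S_i\wedge T_i\}-J\cdot1\{z\le S_i\vee T_i\}.$$
Direct integration gives $\int\varphi=0$ and $\int\varphi^2=v/2$.

Add a point $x=(i,z,t)$ to $\Pi_0$. If $x$ is under $S\vee T$, it is the earliest such point with probability $e^{-Lt}$. In all other cases $C_0$ is decided by the earliest original point under $S\vee T$, whose position is independent of its time. Hence $\mathbb E\,C_0(\Pi_0\cup\{x\})-J=\varphi(x)$.

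Let $\bar\varphi$ be obtained by averaging $\varphi$ over each cell, and let $X=\sum_{x\in\Pi_0}\bar\varphi(x)$. Then $\mathbb EX=0$ and $\mathbb EX^2=\int\bar\varphi^2$. The Mecke formula [12] states that $\mathbb E\sum_{x\in\Pi}\Phi(x,\Pi)=\int\mathbb E\,\Phi(x,\Pi\cup\{x\})\,dx$ for a unit-rate Poisson process $\Pi$ and integrable $\Phi$. It gives $\mathbb E[(C_0-J)X]=\int\varphi\bar\varphi=\int\bar\varphi^2$. Therefore
$$\mathbb E(C_0-J-X)^2=v-\int\bar\varphi^2=\frac v2+\int(\varphi-\bar\varphi)^2.\tag{6}$$

**The averaging error.** Fix a coordinate $i$ and a strip $j$. Put $s=L2^j$ and $y=Mu_is$. The function $\varphi$ vanishes on all groups with $p^2\ge y$.

If $y<1$, the strip contributes to $\int(\varphi-\bar\varphi)^2$ at most its share of $\int\varphi^2$. This share is at most $ye^{-2s}/M\le\sqrt y\,e^{-2s}/M$.

If $y\ge1$, at most $2\sqrt y$ groups have $p^2<y$, and each has area $(2p+1)/M\le3\sqrt y/M$. The function $b_i$ is nonconstant on at most two of them, and these contribute at most $6\sqrt y\,e^{-2s}/M$ together. On a cell of any other group, $\varphi$ varies by at most $se^{-s}/(2p+1)$. Such a group therefore contributes at most $s^2e^{-2s}/M$.

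In both cases the strip contributes at most $\sqrt{u_i/M}\,(6+2s^2)\sqrt s\,e^{-2s}$. For $x\in[s,2s]$ we have $(6+2s^2)\sqrt s\,e^{-2s}\le(6+2x^2)\sqrt x\,e^{-x}$. So the sum over $j$ is at most
$$\sqrt{\frac{u_i}M}\cdot\frac1{\ln2}\int_0^\infty(6+2x^2)\sqrt x\,e^{-x}\frac{dx}x=\frac{7.5\sqrt\pi}{\ln 2}\sqrt{\frac{u_i}M}\le20\sqrt{\frac{u_i}M}.$$
The contribution of coordinate $i$ is also at most its share of $\int\varphi^2$, which is at most $u_i/2$. Hence
$$\int(\varphi-\bar\varphi)^2\le20\Delta.\tag{7}$$

**From points to labels.** Let $\Lambda=\sum_\Gamma\bar\varphi(I_{\Gamma,0})$, with $\bar\varphi(\emptyset)=0$. The contributions of the trees to $X-\Lambda$ are independent and have mean zero.

Suppose $I_{\Gamma,0}=c$. If $\beta_c=\infty$, which has probability at most $\alpha$, the contribution of $\Gamma$ is $-\bar\varphi(c)$. Otherwise its absolute value is at most the sum of $|\bar\varphi|$ over the extra points of $c$. That sum has second moment
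$$\int_\Gamma\bar\varphi^2+\Big(\int_\Gamma|\bar\varphi|\Big)^2\le(1+\alpha)\int_\Gamma\bar\varphi^2 .$$
Summing over $c$ with weights $1/M$, and then over $\Gamma$, gives
$$\mathbb E(X-\Lambda)^2\le3\alpha\int\bar\varphi^2\le\tfrac32\alpha v.$$
The quantity in (6) is at most $v$. By the triangle inequality, (6) and (7),
$$v-G\le\mathbb E(C_0-J-\Lambda)^2\le\frac v2+20\Delta+v\Big(\sqrt{6\alpha}+\frac32\alpha\Big)\le\frac v2+20\Delta+4v\sqrt\alpha.\qquad\square$$

### A.5 Proof of Theorem 1

*Proof.* **Part (a)** follows from Lemma 1.

**Part (b), correctness.** If an epoch contains strip $j_0+r$ with $0\le r<H$, then strip $j_0$ corresponds to a depth of at least $H-r$ in its trees. So the tables of Step 3 are well defined.

Consider a cell $(i,j_0+r,m)$ with label $k$ whose primary point is under $S$. By (2), its ancestor $(i,j_0,\lfloor m/2^r\rfloor)$ is in the table. By (3), round $r$ of Step 4 for hash $k$ reaches this cell. The extra points were delivered in Step 2.

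By induction, whenever the algorithm asks whether $k$ is open at $j$, either it has delivered all points of $\Pi_k$ before time $2^j$, or it has already found the earliest point under $S$. So the stored point answers the question, and the output is correct.

**Part (b), running time.** Put $n=\lVert S\rVert_0+M\lambda$. By Lemma 2 and (1), Steps 1 and 2 take expected time $O(n)$. Each table has at most $3\lVert S\rVert_0+4M\lambda$ nodes. It is built in $O(n)$ time by the labeling procedure of Section A.2.

In Step 4, hash $k$ is open at $j_0+r$ with probability $\exp(-W2^{j_0+r})\le e^{-\lambda2^r}$. Since $\lambda=2\ln B$, enumerating the digit strings has total expected cost
$$O\Big(M\sum_{r\ge0}(r+1)B^re^{-\lambda2^r}\Big)=O(M).$$

To bound the cost of inspections, fix $k$, $r$ and a table node $\nu$ in a tree $\Gamma$. The number of strings $\gamma$ that lead to the bucket of $\nu$ depends only on the labels of $\Gamma$, and its mean is $B^r/M$. One inspection costs $O(r+1)$, plus at most the time to evaluate the variable $E_{j_0+r}$ of that coordinate. This evaluation time has rms $O(1)$.

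The inspection happens only if the *other* trees send $k$ no point under $S$ before time $2^{j_0+r}$. As $\Gamma$ has area $\alpha\le1$, this event has probability at most $e^{1-\lambda2^r}$. The event and the evaluation time are jointly independent of the labels of $\Gamma$. By Cauchy–Schwarz, the expected cost for $(k,r,\nu)$ is
$$O\Big((r+1)\frac{B^r}Me^{-\lambda2^{r-1}}\Big)=O\Big(\frac{(r+1)B^{r-2^r}}M\Big).$$
The sum over $k$, $r$ and $\nu$ is $O(n)$.

In Step 5, for $r\ge H$, the call Scan$(j_0+r+1)$ is made with probability at most $Me^{-\lambda2^r}\le e^{-\lambda2^{r-1}}$, by (1). Its rms time is $O(2^rn)$. By Cauchy–Schwarz, the expected total is $O(n\sum_r2^re^{-\lambda2^{r-2}})=O(n)$.

Finally, $\lambda=O(\log(2/\epsilon))$ by (1).

**Part (c).** Lemma 3, with $G\ge0$ and $\kappa\le\epsilon$, gives the first bound. Lemmas 3 and 4 together give
$$M\,Var(\hat J)\le\big(\tfrac12+\kappa+4\sqrt\alpha\big)v+20\Delta.$$
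For tree labels, $\sqrt\alpha\le(2/B)^H\le2/B$, so $\kappa+4\sqrt\alpha\le1304/B\le\epsilon$. For flat labels, $\kappa\le\epsilon$ and $4v\sqrt\alpha\le M^{-1/2}\le\Delta$. The second bound follows in both cases.

**Part (d).** We use Freedman's inequality [8]: a martingale whose increments are bounded by $R$, and whose conditional variances sum to at most $V$, deviates by $x$ or more in a given direction with probability at most $\exp(-x^2/(2V+2Rx/3))$.

Put $\theta=\ln(2/\eta)$. Call a point *early* if it is under $S\vee T$ and has time below $\theta/\lVert S\vee T\rVert_1$. Let $Z$ count the hashes that have an early point and collide. Then $Z\le M\hat J$ and
$$\mathbb EZ=MJ(1-e^{-\theta})\ge M(J-\eta/2).$$

Let $N_\Gamma\le A$ be the number of hashes that receive an early point from $\Gamma$. Then $\sum_\Gamma\mathbb EN_\Gamma\le M\theta$. Deleting the points of $\Gamma$ changes $Z$ by at most $N_\Gamma$, and the result does not depend on $\Gamma$.

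Reveal the trees one at a time. The increment of the Doob martingale of $Z$ at $\Gamma$ is a variable bounded by $N_\Gamma$ in absolute value, minus its conditional mean. It is therefore bounded by $2A$, and its conditional variance is at most $\mathbb EN_\Gamma^2\le A\,\mathbb EN_\Gamma$. With $R=2A$, $V=AM\theta$ and $x=M\eta/2$, we get
$$P\{\hat J\le J-\eta\}\le\exp\Big(-\frac{M\eta^2}{8A\theta+8A\eta/3}\Big)\le\exp\Big(-\frac{M\eta^2}{12A\theta}\Big).$$
The same argument for non-collisions bounds the upper tail. □

### A.6 Proof of Theorem 2

*Proof.* Put $u_i=S_i/\lVert S\rVert_1$ and measure time in units of $1/\lVert S\rVert_1$. For $u_i>0$, let $\tau_{ik}$ be the time of the first point under $S$ in coordinate $i$ for hash $k$. It is exponential with rate $u_i$. Let $N_i$ be the number of hashes of $S$ that select coordinate $i$.

Put $\theta=2\ln M$. For large $M$ we have $u_l\theta\le\sqrt\rho\,\theta\le\frac12$ for all $l$. For $t,t'\le\theta$, every coupling satisfies
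$$\begin{aligned}P\{\tau_{lk}>t,\ \tau_{lk'}>t'\}&\ge e^{-u_lt}+e^{-u_lt'}-1\\&=e^{-u_l(t+t')}\big[1-(e^{u_lt}-1)(e^{u_lt'}-1)\big]\\&\ge e^{-u_l(t+t')}(1-4u_l^2\theta^2).\end{aligned}$$

Fix $i$, and let $q_k=e^{-(1-u_i)\tau_{ik}}1\{\tau_{ik}\le\theta\}$. Multiplying the last bound over $l\ne i$ gives
$$\mathbb E[N_i^2\mid(\tau_{ik})_k]\ge\sum_k(q_k-q_k^2)+(1-4\rho\theta^2)\Big(\sum_kq_k\Big)^2.$$
We have $\mathbb Eq_k=u_i(1-M^{-2})$, $\mathbb Eq_k^2\le u_i/(2-u_i)$ and $\mathbb EN_i=Mu_i$. Applying Jensen's inequality to the last term and summing over $i$,
$$\sum_iVar(N_i)\ge M\Big(1-M^{-2}-\frac1{2-\sqrt\rho}\Big)-M^2\rho\,(4\rho\theta^2+2M^{-2})=\Big(\frac12-o(1)\Big)M.$$

Now let $T_i=\xi_iS_i$, where the $\xi_i$ are independent fair bits. Then $M\hat J=\sum_i\xi_iN_i$, where we set $\hat J=0$ if $T=0$. Since $\sum_iN_i=M$ is constant, the average over $\xi$ of $Var(M\hat J\mid\xi)$ equals $\frac14\sum_iVar(N_i)$. Hence some $T$, necessarily nonzero, has $M\,Var(\hat J)\ge\frac18-o(1)$. The final inequality of the theorem follows from $J(1-J)\le\frac14$. □
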